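\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wd}{\mathrm{Width}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\CG}{\widehat{C}^{\mathrm{GSCP}}_{\beta}}
\DeclareMathOperator{\logit}{logit}

\title{\bf Minimax Selection of Conformal Prediction Sets\\ under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to shorten a conformal prediction set is to calibrate $K$ models on the same $n$ observations and keep the narrowest result. Yang and Kuchibhotla showed that, for i.i.d.\ data, this costs at most about $\sqrt{\log(2K)/(2n)}$ in coverage. If the data are only exchangeable, the same rule can have coverage zero. We give a randomized selection rule whose set is never wider than the narrowest of the $K$ conformal sets, and whose coverage loss under exchangeability alone is at most $(1+o(1))\Delta$. Here, up to rounding of the miscoverage level $\alpha$, the number $\Delta$ solves $(n+1)\,\kl(\alpha,\alpha+\Delta)=\log K$, with $\kl$ the binary Kullback--Leibler divergence. Every procedure with this width guarantee loses at least $(1-o(1))\Delta$ in the worst case, even for i.i.d.\ data. Both statements are uniform in $n$ and $\alpha$ as $K\to\infty$. For fixed $\alpha$ and $\log K=o(n)$, the minimax loss is therefore $(1+o(1))\sqrt{2\alpha(1-\alpha)\log(K)/n}$. Tuned differently, the rule has finite sample validity and satisfies a deterministic oracle inequality over countably many models, with no further data split and no regularity conditions.
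\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction set is useful when it is both reliable and small. Conformal prediction \citep{vovk2005} takes care of reliability: it turns any fitted model into a set that contains a future observation with probability at least $1-\alpha$, provided the data are exchangeable. The size of the set depends on the model. An analyst with several models at hand will therefore want to compare their sets and report the smallest, and this comparison can damage the coverage guarantee.

Formally, suppose $K$ models have been fitted on a training sample. Let $Z_1,\ldots,Z_n$ be calibration observations and $Z_{n+1}$ a test point. The split conformal method \citep{papadopoulos2002} gives sets $\widehat C_{1,\alpha},\ldots,\widehat C_{K,\alpha}$, each with coverage at least $1-\alpha$. Building on \citet{lei2013}, \citet{yang2021} studied the rule that returns the narrowest of them, which they call efficiency first conformal prediction (EFCP). Their Theorem~1 states that, for independent and identically distributed (i.i.d.) observations,
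\begin{equation}\label{eq:YK}
\PP\bigl(Z_{n+1}\in\widehat C^{\mathrm{EFCP}}_{\alpha}\bigr)\ge\Bigl(1+\frac1n\Bigr)(1-\alpha)-\frac{\sqrt{\log(2K)/2}+1/3}{\sqrt n}.
\end{equation}
They also analyze validity first conformal prediction (VFCP), which recalibrates the selected model on a third part of the data. It has no coverage loss, but its width guarantee needs i.i.d.\ data, H\"older continuous quantile functions and Lipschitz continuous widths.

We briefly review what has been learned since. One line of work keeps the i.i.d.\ assumption. \citet{zeng2025} bound the bias from tuning over $K$ candidates, with the same leading term as in \eqref{eq:YK}. \citet{bai2022} and \citet{gao2025} optimize width over classes of bounded complexity. \citet{wu2026} combine the Beta law of conformal coverage \citep{vovk2012} with a Bonferroni correction to compare data reuse with data splitting. \citet{papamichalis2026} compute the coverage lost by keeping the smallest of several independently calibrated thresholds. These guarantees rest on concentration around a population distribution, which a finite exchangeable sequence need not have.

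A second line of work assumes only exchangeability. The ModSel-CP method of \citet{liang2024} includes the test point in the selection step and is valid without a further split. Its width is shown to be asymptotically optimal under regularity conditions; without them, it can exceed the width of every candidate by a factor of order $K$ (Section~\ref{sec:comparison}). \citet{hegazy2025}, following \citet{zrnic2023}, randomize the choice among valid sets and bound the miscoverage by $\alpha e^{\eta}+\tau$ for stability parameters $\eta,\tau$. With $\tau=0$, always choosing the narrowest set gives back the Bonferroni bound $K\alpha$. Closest to our question is \citet{srinivas2025}, who competes with the shortest interval on the real line for exchangeable data, with a coverage slack of order $\sqrt{\log(n)/n}$. That paper also observes that an unfortunate choice between two intervals can double the miscoverage.

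In this paper, we remove the independence assumption from \eqref{eq:YK}, keep the width guarantee of EFCP, and find the best possible slack up to a factor $1+o(1)$ as $K\to\infty$. This requires a new selection rule, because EFCP itself can have coverage zero for exchangeable data. Our rule widens all $K$ families together, stops when a potential function reaches a random level, and draws a model with exponential weights. To our knowledge, no earlier method for general nested families combines the width of EFCP with a slack of order $\sqrt{\log(K)/n}$ under exchangeability, whatever the constant. Since our lower bound holds for i.i.d.\ data, independence does not reduce the first-order cost of selection.

\paragraph{Organization.} Section~\ref{sec:formulation} states the problem and fixes notation. Section~\ref{sec:EF} presents the algorithm, the main theorem and the matching lower bound. Section~\ref{sec:VF} gives the finite sample validity guarantee and the oracle inequality from which the main theorem follows. Section~\ref{sec:comparison} compares the algorithm with existing methods, and Section~\ref{sec:summary} lists open questions. All proofs are in the supplement, whose sections carry the prefix ``S.''

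\subsection{Problem Formulation}\label{sec:formulation}
We condition on the training sample throughout. In the nested formulation of \citet{gupta2022}, model $k$ is a measurable score $t_k:\mathcal Z\to\mathbb R$ with sublevel sets $\mathcal F^{(k)}_t=\{z:t_k(z)\le t\}$. Size is measured by a map $\Wd(\cdot)$ from measurable sets to $[0,\infty]$ that vanishes on the empty set, is monotone, and is continuous along increasing sequences of sets. Any measure qualifies, including volume, cardinality and, in regression, the average length of the $x$-cross-sections. As in \citet{liang2024}, this average may be taken over the $n+1$ calibration and test covariates; Theorems~\ref{thm:main}, \ref{thm:validity} and \ref{thm:oracle} cover that case.

Write $N:=n+1$. For $\alpha\in[1/N,1)$, set
\[
a:=\lfloor \alpha N\rfloor/N\in(\alpha-1/N,\alpha].
\]
The split conformal set of model $k$ is $\widehat C_{k,\alpha}=\mathcal F^{(k)}_{T_{\alpha,k}}$, where $T_{\alpha,k}$ is the $N(1-a)$-th smallest of $t_k(Z_1),\ldots,t_k(Z_n)$. It omits at most $Na-1$ calibration points, and its miscoverage is at most $a$. Our question is the following.
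\begin{quote}
How small can the worst-case miscoverage over exchangeable data be, for a prediction set $\widehat C$ that always satisfies
\begin{equation}\label{eq:width}
\Wd(\widehat C)\le\min_{1\le k\le K}\Wd(\widehat C_{k,\alpha})\,?
\end{equation}
\end{quote}

\paragraph{Notation.} We write $[m]=\{1,\ldots,m\}$, $\logit x=\log\frac{x}{1-x}$, and $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $s\ge0$, define $\Delta(s)\in[0,1-a)$ by
\[
N\,\kl\bigl(a,a+\Delta(s)\bigr)=s,\qquad\text{and put}\quad\Delta_K:=\Delta(\log K).
\]
Probabilities include any randomization used by the procedure, which is independent of the data.

\section{Efficiency First Selection under Exchangeability}\label{sec:EF}
We first put the models on a common scale, as in \citet{liang2024}. Define
\[
s_k(z):=\Wd\bigl(\mathcal F^{(k)}_{t_k(z)}\bigr),\qquad S_k(w):=\{z:s_k(z)\le w\},\quad w\in[0,\infty].
\]
The set $S_k(w)$ is the union of those $\mathcal F_t^{(k)}$ whose width is at most $w$. Hence $\Wd(S_k(w))\le w$.

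Let the models carry weights $\pi_k>0$ summing to one; in this section $\pi_k=1/K$. Fix a target miscoverage $\beta\in(0,1)$. For $0<\gamma<1/(1-\beta)$, set
\[
E_{k,\gamma}(w):=\prod_{i=1}^n\Bigl(1+\gamma\bigl(\beta-\one\{s_k(Z_i)>w\}\bigr)\Bigr),\qquad M_\gamma(w):=\sum_k\pi_kE_{k,\gamma}(w).
\]
One can read $E_{k,\gamma}(w)$ as the wealth from betting, with stake $\gamma$, that $S_k(w)$ misses less than a fraction $\beta$ of the data. Our potential function is
\begin{equation}\label{eq:potential}
\Phi(w):=\int M_{\varepsilon/r}(w)^{r}\,\nu(dr),
\end{equation}
where $\nu$ is a finite measure on $(\varepsilon(1-\beta),1]$. The stake $\varepsilon$, the measure $\nu$ and a ceiling $u$ are chosen in one of two ways. Below, $\delta_1$ is the unit mass at $1$.
\begin{enumerate}[label=\bf(T\arabic*),ref=(T\arabic*)]
\item\label{T1} \textbf{One stake.} For some $\theta\in(0,\beta)$, take $\varepsilon=\frac{\beta-\theta}{\beta(1-\beta)}$, $\nu=\delta_1$ and $u=2e^{N\kl(\theta,\beta)}$.
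\item\label{T2} \textbf{A mixture of stakes.} Take $\varepsilon=\min\{1/2,(N\beta(1-\beta))^{-1/2}\}$ and $u=28$, and let $\nu$ be $\delta_1$ plus Lebesgue measure on $(\varepsilon(1-\beta),1)$.
\end{enumerate}
The function $\Phi$ is nondecreasing and, by bounded convergence, right-continuous. For $w\in(0,\infty]$, the argument $w-$ means that $\one\{s_k(Z_i)>w\}$ is replaced by $\one\{s_k(Z_i)\ge w\}$, so that $\Phi(w-)$ is the left limit. We set $\Phi(0-):=0$. The value $\Phi(\infty)$ does not depend on the data. Algorithm~\ref{alg} describes the procedure, which we call Gibbs selection conformal prediction (GSCP).

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{Calibration data $Z_1,\ldots,Z_n$, scores $s_k$ with weights $\pi_k$, a level $\beta$, and $(\varepsilon,\nu,u)$ from \ref{T1} or \ref{T2}.}
\KwOut{A prediction set $\CG$.}
If $\Phi(\infty)<u$, return $\mathcal Z$.\;
Draw $U$ from the density $2y/u^2$ on $(0,u]$, and set $\tau:=\min\{w\in[0,\infty]:\Phi(w)\ge U\}$.\;
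Let $\lambda$ be the largest number in $[0,1]$ with $U=(1-\lambda)\Phi(\tau-)+\lambda\Phi(\tau)$.\;
Set $\widetilde w:=\tau$ with probability $\lambda\Phi(\tau)/U$, and $\widetilde w:=\tau-$ otherwise.\;
Draw $r$ from the distribution $M_{\varepsilon/r}(\widetilde w)^r\nu(dr)/\Phi(\widetilde w)$. Then draw $\widehat k$, equal to $k$ with probability $\pi_kE_{k,\varepsilon/r}(\widetilde w)/M_{\varepsilon/r}(\widetilde w)$.\;
\Return $\CG:=S_{\widehat k}(\tau)$.
\caption{Gibbs Selection Conformal Prediction}\label{alg}
\end{algorithm}

The output is a sublevel set of a single model, so it is an interval whenever the candidates are intervals. The following is our main result.

\begin{thm}\label{thm:main}
Let $n\ge1$, $K\ge3$ and $\alpha\in[1/N,1)$. For each of the three bounds below, there is a rule $\widehat C$ that always satisfies \eqref{eq:width} and obeys that bound whenever $Z_1,\ldots,Z_{n+1}$ are exchangeable:
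\begin{align}
\PP(Z_{n+1}\notin\widehat C)&\le a+(1+\eta_K)\Delta_K,\label{eq:uniform}\\
\PP(Z_{n+1}\notin\widehat C)&\le a+\sqrt{\frac{2a(1-a)L_K}{n+1}}+\frac{8L_K}{n+1},\label{eq:sharp}\\
\PP(Z_{n+1}\notin\widehat C)&\le a+2\sqrt{\frac{a(1-a)\log(2K)}{n+1}}+\frac{3\log(2K)}{n+1}.\label{eq:simple}
\end{align}
Here $\eta_K$ depends only on $K$ and tends to zero as $K\to\infty$, and
\[
L_K:=\bigl(\sqrt{\log K}+8\log(28\log K)\bigr)^2=(1+o(1))\log K.
\]
Whenever the right hand side is less than one, the rule is Algorithm~\ref{alg}, with $\beta$ and the tuning determined by $(n,K,\alpha)$.
\end{thm}

The proof is in Section~\ref{sec:proof-main}. For fixed $\alpha$ and $\log K=o(n)$, a Taylor expansion of $\kl$ gives
\[
\Delta_K=(1+o(1))\sqrt{2\alpha(1-\alpha)\log(K)/n}.
\]
For large $K$, the slack in \eqref{eq:YK} is thus multiplied by $2\sqrt{\alpha(1-\alpha)}$, which is $0.6$ at $\alpha=0.1$ and about $0.2$ at $\alpha=0.01$. Bound \eqref{eq:uniform} also covers levels $\alpha$ of order $1/n$ and exponentially many models.

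Bounds \eqref{eq:uniform} and \eqref{eq:sharp} use \ref{T2}, and their lower order terms decay slowly in $K$. At moderate $K$, tuning \ref{T1}, which gives \eqref{eq:simple}, has the better guarantee. For instance, let $n=999$, $K=1000$ and $\alpha=0.05$. Then \eqref{eq:YK} bounds the miscoverage by about $0.121$ for i.i.d.\ data. Condition \eqref{eq:cond1} below holds with $\theta=0.072$ and $\beta=0.1$, so GSCP satisfies \eqref{eq:width} with miscoverage at most $0.1$ for all exchangeable data.

The next result shows that \eqref{eq:uniform} is optimal. It applies to sets of any shape, and it asks for \eqref{eq:width} only in expectation.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $K\ge3$ and $\alpha\in[1/N,1)$. Let $Z_1,\ldots,Z_{n+1}$ be i.i.d.\ uniform on $[0,1]^K$, let $t_k(z)=z_k$, and let $\Wd$ be Lebesgue measure. Every possibly randomized set $\widehat C$ built from $Z_1,\ldots,Z_n$ with $\E\,\Wd(\widehat C)\le\E\min_k\Wd(\widehat C_{k,\alpha})$ satisfies
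\[
\PP(Z_{n+1}\notin\widehat C)\ge a+\Bigl(1-\frac{2\log\log K}{\log K}\Bigr)\bigl(1-K^{-1/84}\bigr)\Delta_K.
\]
\end{thm}

The proof (Section~\ref{sec:proof-lower}) reduces the problem to the expected maximum of independent Beta variables. This is the quantity that \citet{papamichalis2026} meet for repeated calibration; we need an estimate of it that is uniform in $n$ and $\alpha$. Together, the two theorems answer the question of Section~\ref{sec:formulation}: \emph{the minimax miscoverage under \eqref{eq:width} is $a+(1+o(1))\Delta_K$ as $K\to\infty$, uniformly in $n$ and $\alpha$, for exchangeable and for i.i.d.\ data alike.}

\section{Validity First Selection without a Third Split}\label{sec:VF}
Theorem~\ref{thm:main} fixes the width and lets the coverage adjust. One may instead run Algorithm~\ref{alg} with $\beta$ equal to the desired miscoverage. In this section the collection of models is finite or countable, with arbitrary weights $\pi_k$.

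\begin{thm}\label{thm:validity}
If $Z_1,\ldots,Z_{n+1}$ are exchangeable, then under either \ref{T1} or \ref{T2},
\[
\PP\bigl(Z_{n+1}\in\CG\bigr)\ge1-\beta.
\]
\end{thm}

\begin{thm}\label{thm:oracle}
Fix a model $k$ and a level $\alpha\in[1/N,1)$ with $a=\lfloor\alpha N\rfloor/N<\beta$. Put $\Lambda_k:=\max\{1,\log(1/\pi_k)\}$. Suppose that
\begin{align}
N(\theta-a)(\logit\beta-\logit\theta)&\ge\log(2/\pi_k)&&\text{if \ref{T1} is used},\label{eq:cond1}\\
\sqrt{N\,\kl(a,\beta)}&\ge\sqrt{\Lambda_k}+4\,\frac{1-a}{1-\beta}\log(28\Lambda_k)&&\text{if \ref{T2} is used}.\label{eq:cond2}
\end{align}
Then, for every data set and every outcome of the randomization,
\[
\Wd\bigl(\CG\bigr)\le\Wd\bigl(\widehat C_{k,\alpha}\bigr).
\]
\end{thm}

Tuning \ref{T2} depends only on $n$ and $\beta$, so a single run competes with every pair $(k,\alpha)$ that satisfies \eqref{eq:cond2}. With $\pi_k=1/(k(k+1))$, for example, it competes with infinitely many models. For fixed $\beta$ and $1\ll\log k\ll n$, the $k$-th model is compared at a level shifted by $(1+o(1))\sqrt{2\beta(1-\beta)\log(k)/n}$. Because the slack appears in the level, no continuity of quantiles or widths is needed. Theorem~\ref{thm:lower} shows that, among $K$ models, no valid method can work with a common shift that is smaller to first order.

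The proofs are in Sections~\ref{sec:proof-validity} and~\ref{sec:proof-oracle}. Several ingredients are borrowed. Exponential weights are classical \citep{littlestone1994}, and so is their analysis by leaving out one observation; see \citet{catoni2004} and, recently, \citet{hogsgaard2026}. Product weights of the form $E_{k,\gamma}$ appear in \citet{cesabianchi2007}, and mixtures over learning rates in \citet{koolen2015}.

The new difficulty is that the width $\tau$ depends on the data and ranges over a continuum. Removing one observation moves $\tau$, and this changes the losses of all the models at once. We handle it with the random level $U$: an area inequality for monotone curves, of the same kind as Young's inequality, reduces the problem to comparisons at a common width. The second difficulty is the constant, since one stake gives $2$ in \eqref{eq:simple} where the optimum is $\sqrt2$. The exponent $r$ in \eqref{eq:potential} lets us mix over stakes while the potential grows no faster than a single bet with stake $\varepsilon$, which is what the area inequality needs.

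\section{Comparison with EFCP, VFCP and ModSel-CP}\label{sec:comparison}
The following proposition explains why a new, randomized rule is needed. It is proved in Section~\ref{sec:proof-efcp}.

\begin{prop}\label{prop:efcp}
Let $\alpha\in[1/N,1)$.
\begin{enumerate}[label=(\alph*)]
\item For i.i.d.\ data, the miscoverage of EFCP is at most $a+\Delta_K$.
\item For exchangeable data, the worst-case miscoverage of EFCP is $\min\{1,Ka\}$.
\item If $a\le1/2$, there are two models and a width for which every deterministic, permutation invariant rule satisfying \eqref{eq:width} has miscoverage at least $2a$ under some exchangeable law.
\end{enumerate}
\end{prop}

Part (a) can also be deduced from the bound of \citet{perrault2024} on the cumulant generating function of a Beta variable. By Pinsker's inequality, $\Delta_K\le\sqrt{\log(K)/(2N)}$, so (a) sharpens \eqref{eq:YK} for every $K$ and $\alpha$ once $n\ge9$. Parts (b) and (c) extend the two-interval example of \citet{srinivas2025}.

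ModSel-CP avoids these failures by returning a union of sets, but it has no guarantee like Theorem~\ref{thm:oracle}. To see this, let $\mathcal Z=\{0,1,\ldots,K\}\times[0,1]$, with total length as the width, and let the data be i.i.d.\ uniform on $\{0\}\times[0,1]$. Put $t_k(i,x)=x$ if $i\in\{0,k\}$, and $t_k(i,x)=2$ otherwise. All models have the same calibration scores and the same threshold $T$, which tends to $1-\alpha$ as $n$ grows. By the lower inclusion in Theorem~3.2 of \citet{liang2024}, the ModSel-CP set contains $\{0,\ldots,K\}\times[0,T)$. Its width is at least $(K+1)T$, whereas each candidate has width at most $2$ at every level in $[1/N,1)$.

Table~\ref{tab} summarizes the guarantees. GSCP does not dominate the other methods on every instance. For data known to be i.i.d., Proposition~\ref{prop:efcp}(a) has better lower order terms than Theorem~\ref{thm:main}. When one model is clearly the best, ModSel-CP pays almost nothing for selection, while the validity first version of GSCP still shifts its level.

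\begin{table}[htbp]
\centering\small
\caption{Worst-case coverage loss and width guarantees for selection among $K$ models.}\label{tab}
\medskip
\begin{tabular}{lclll}
\hline
Method & Splits & Data & Coverage loss & Width guarantee\\\hline\hline
EFCP & 2 & i.i.d. & at most $\Delta_K$ & \eqref{eq:width}\\
EFCP & 2 & exchangeable & $\min\{1,Ka\}-a$ & \eqref{eq:width}\\
VFCP & 3 & exchangeable & none & needs i.i.d.\ data, continuity\\
ModSel-CP & 2 & exchangeable & none & asymptotic, needs regularity\\\hline
GSCP (Sec.~\ref{sec:EF}) & 2 & exchangeable & $(1+o(1))\Delta_K$ & \eqref{eq:width}\\
GSCP (Sec.~\ref{sec:VF}) & 2 & exchangeable & none & \eqref{eq:width} at a shifted level\\\hline
\end{tabular}
\end{table}

\section{Summary and Future Directions}\label{sec:summary}
We have determined, to first order as $K\to\infty$, how much coverage must be given up to match the narrowest of $K$ split conformal sets. The answer is the same for exchangeable and for i.i.d.\ data. The algorithm that attains it also gives finite sample validity with an oracle inequality that holds for every data set. Our guarantees are marginal. This is unavoidable under exchangeability: for a random permutation of a fixed list, the calibration data determine the test point.

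Three questions remain open. First, we do not know whether exchangeability has a second-order cost, or whether \eqref{eq:uniform} holds with $\eta_K=0$. Second, it would be useful to pay only for the models that are nearly optimal on the data at hand, while keeping the worst-case width guarantee. Third, our weights require a countable collection, and the sharp cost of selection from a general VC class under exchangeability is not addressed here.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Minimax Selection of Conformal Prediction Sets under Exchangeability''
\end{center}

\noindent We prove Theorems~\ref{thm:validity} and~\ref{thm:oracle} first and deduce Theorem~\ref{thm:main} from them. Section~\ref{sec:useful} collects the facts about $\kl$ and the Beta distribution that are used along the way.

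\section{Proof of Theorem~\ref{thm:validity}}\label{sec:proof-validity}
We start with two deterministic lemmas. Fix a pattern of misses $\ell_{ki}\in\{0,1\}$, indexed by the models $k$ and by $i\in[N]$. Define
\[
\bar E_{k,\gamma}:=\prod_{i\in[N]}\bigl(1+\gamma(\beta-\ell_{ki})\bigr),\qquad \bar M_\gamma:=\sum_k\pi_k\bar E_{k,\gamma},\qquad\bar\Phi:=\int\bar M_{\varepsilon/r}^{\,r}\,\nu(dr).
\]
Define $E^{-j}_{k,\gamma}$, $M^{-j}_\gamma$ and $\Phi^{-j}$ in the same way, omitting the factor $i=j$. All of these are positive and bounded for $0<\gamma<1/(1-\beta)$. Since $\bar E_{k,\gamma}$ depends on $k$ only through $\sum_i\ell_{ki}$, the function $\bar M_\gamma$ is a polynomial in $\gamma$. Finally, put
\[
p_{j,\gamma}:=\frac{\sum_k\pi_kE^{-j}_{k,\gamma}\ell_{kj}}{M^{-j}_\gamma},\qquad p_j:=\frac1{\Phi^{-j}}\int\bigl(M^{-j}_{\varepsilon/r}\bigr)^r\,p_{j,\varepsilon/r}\,\nu(dr).
\]
Thus $p_j$ is the probability that step 5 of Algorithm~\ref{alg}, run on this pattern without observation $j$, selects a model that misses observation $j$.

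\begin{lemma}\label{lem:one}
For every pattern and every $j\in[N]$, we have $\bar\Phi\le\Phi^{-j}\bigl(1+\varepsilon(\beta-p_j)\bigr)$.
\end{lemma}
\begin{proof}
By definition, $\bar M_\gamma=M_\gamma^{-j}(1+\gamma(\beta-p_{j,\gamma}))$. Take $\gamma=\varepsilon/r$ and use $(1+x)^r\le1+rx$, valid for $x>-1$ and $0<r\le1$. This gives $\bar M_\gamma^{\,r}\le(M^{-j}_\gamma)^r(1+\varepsilon(\beta-p_{j,\gamma}))$. Integrate against $\nu$.
\end{proof}

\begin{lemma}\label{lem:two}
Under \ref{T1} or \ref{T2}, there is a constant $\kappa>0$, not depending on the pattern, such that
\[
\sum_{j=1}^N\bigl(\bar\Phi-\Phi^{-j}\bigr)\ge\kappa\bigl(\bar\Phi-u/2\bigr).
\]
\end{lemma}
\begin{proof}
\emph{The mass at $r=1$.} Put $b_0:=1+\varepsilon\beta$, $b_1:=1-\varepsilon(1-\beta)$ and $\theta:=\beta b_1$. Under \ref{T1}, this agrees with the given $\theta$. Note that $1-\theta=(1-\beta)b_0$. Let
\[
D:=N\kl(\theta,\beta)=N\theta\log b_1+N(1-\theta)\log b_0,\qquad c:=\frac{1/b_1-1/b_0}{\log(b_0/b_1)}.
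\]
By the mean value theorem, $1/b_0\le c\le1/b_1$. Fix $k$, and write $m=\sum_i\ell_{ki}$ and $E=\bar E_{k,\varepsilon}$. Then $\log E=D+(N\theta-m)\log(b_0/b_1)$. Since $\theta/b_1+(1-\theta)/b_0=1$,
\[
\sum_j\bigl(E-E_{k,\varepsilon}^{-j}\bigr)=E\Bigl(N-\frac m{b_1}-\frac{N-m}{b_0}\Bigr)=E\,(N\theta-m)\Bigl(\frac1{b_1}-\frac1{b_0}\Bigr)=cE(\log E-D).
\]
For every real $v$, we have $E\log E\ge(D+v)E-e^{D+v-1}$. Averaging over $k$ with the weights $\pi_k$ yields
\begin{equation}\label{eq:atom}
\sum_j\bigl(\bar M_\varepsilon-M_\varepsilon^{-j}\bigr)\ge cv\bar M_\varepsilon-ce^{D+v-1}.
\end{equation}
Under \ref{T1}, we have $\bar\Phi=\bar M_\varepsilon$ and $u/2=e^D$, so the choice $v=1$ proves the lemma with $\kappa=c$.

Under \ref{T2}, $\varepsilon\le1/2$ gives $c\in[2/3,2]$, and Proposition~\ref{prop:kl}(a) gives $D\le N\varepsilon^2\beta(1-\beta)\le1$. The function $c\mapsto ce^{2/c}$ decreases on $(0,2]$. Taking $v=2/c$ in \eqref{eq:atom} therefore gives
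\begin{equation}\label{eq:atom2}
\sum_j\bigl(\bar M_\varepsilon-M_\varepsilon^{-j}\bigr)\ge2\bar M_\varepsilon-\tfrac23e^3.
\end{equation}

\emph{The continuous part of $\nu$ under \ref{T2}.} Let $r_0:=\varepsilon(1-\beta)$. For $r\in(r_0,1]$, put $\gamma=\varepsilon/r$, $h(r):=\bar M_\gamma^{\,r}$ and $h^{-j}(r):=(M^{-j}_\gamma)^r$. Since $\bar E_{k,\gamma}-E^{-j}_{k,\gamma}=\gamma(\beta-\ell_{kj})E^{-j}_{k,\gamma}$, the product rule shows that
\[
\sum_j\bigl(\bar M_\gamma-M^{-j}_\gamma\bigr)=\gamma\,\partial_\gamma\bar M_\gamma.
\]
By concavity of $x\mapsto x^r$,
\[
\sum_j\bigl(h-h^{-j}\bigr)\ge r\bar M_\gamma^{\,r-1}\gamma\,\partial_\gamma\bar M_\gamma=\varepsilon h\,\partial_\gamma\log\bar M_\gamma=h\log h-rh'.
\]
The last equality comes from differentiating $\log h(r)=r\log\bar M_{\varepsilon/r}$. For $r_1\in(r_0,1)$, integration by parts and the inequality $h\log h\ge-1/e$ give
\[
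\int_{r_1}^1\sum_j\bigl(h-h^{-j}\bigr)\,dr\ge\int_{r_1}^1(h\log h+h)\,dr-h(1)+r_1h(r_1)\ge\int_{r_1}^1h\,dr-\frac1e-\bar M_\varepsilon.
\]
Let $r_1\downarrow r_0$ and add \eqref{eq:atom2}. Since $\bar\Phi=\bar M_\varepsilon+\int_{r_0}^1h\,dr$, we obtain
\[
\sum_j\bigl(\bar\Phi-\Phi^{-j}\bigr)\ge\bar\Phi-\tfrac23e^3-e^{-1}\ge\bar\Phi-14.
\]
This is the claim with $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
If $\Phi(\infty)<u$, the output is $\mathcal Z$ and there is nothing to prove. Assume $\Phi(\infty)\ge u$.

\emph{Step 1: reduction to a fixed array.} Consider the array $s_{ki}=s_k(Z_i)$, with columns $i\in[N]$. Let $q_j$ be the probability, over the randomization alone, that the algorithm run on the columns other than $j$ produces $(\widehat k,\tau)$ with $s_{\widehat kj}>\tau$. The columns are exchangeable, and this remains true if the width depends symmetrically on the $N$ covariates. The algorithm treats its $n$ columns symmetrically. Hence
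\[
\PP\bigl(Z_{n+1}\notin\CG\bigr)=\E q_N=\E\Bigl[\frac1N\sum_jq_j\Bigr].
\]
It suffices to show that $N^{-1}\sum_jq_j\le\beta$ for every fixed array.

\emph{Step 2: filling in the jumps.} Attach the argument $w$ to the quantities above when the pattern is $\one\{s_{ki}>w\}$, and the argument $w-$ when $w>0$ and the pattern is $\one\{s_{ki}\ge w\}$. At $0-$, set $\bar\Phi=\Phi^{-j}=p_j=0$; the inequalities of both lemmas hold there too. Order $[0,\infty]\times[0,1]$ lexicographically, and define on it
\begin{align*}
X(w,\lambda)&:=(1-\lambda)\bar\Phi(w-)+\lambda\bar\Phi(w),\\
Y_j(w,\lambda)&:=(1-\lambda)\Phi^{-j}(w-)+\lambda\Phi^{-j}(w),\\
Q_j(w,\lambda)&:=(1-\lambda)\Phi^{-j}(w-)\,p_j(w-)+\lambda\Phi^{-j}(w)\,p_j(w).
\end{align*}
The functions $X$ and $Y_j$ are nondecreasing in this order. The inequalities of Lemmas~\ref{lem:one} and~\ref{lem:two} are affine in $(\bar\Phi,\Phi^{-j},\Phi^{-j}p_j)$, so they survive convex combination. At every point $(w,\lambda)$, therefore,
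\begin{equation}\label{eq:two}
Q_j\le\beta Y_j+\frac{Y_j-X}{\varepsilon},\qquad\qquad\frac1N\sum_jY_j\le X-\frac\kappa N\Bigl(X-\frac u2\Bigr).
\end{equation}
For $y\in(0,u]$, let $\sigma_j(y)$ be the pair $(\tau,\lambda)$ that steps 2 and 3 compute from $\Phi^{-j}$ when $U=y$. Define $\sigma(x)$ for $x\in(0,u]$ in the same way from $\bar\Phi$. This is possible because $\bar\Phi(\infty)\ge\Phi^{-j}(\infty)\ge u$. By construction,
\[
Y_j(\sigma_j(y))=y\quad\text{and}\quad X(\sigma(x))=x.
\]
In particular, $\sigma_j$ and $\sigma$ are increasing, so $X\circ\sigma_j$ and $Y_j\circ\sigma$ are monotone and hence measurable.

\emph{Step 3: the miscoverage as an integral.} If $s_{kj}>\tau$, then model $k$ misses observation $j$ in both patterns $\tau$ and $\tau-$. (When $\tau=0$, step 4 selects $\tau-$ with probability zero.) Given $U=y$, the probability of $s_{\widehat kj}>\tau$ is thus at most $Q_j(\sigma_j(y))/y$. We apply the first inequality in \eqref{eq:two} and integrate against the density $2y/u^2$ to get
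\begin{equation}\label{eq:qj}
q_j\le\beta+\frac{2}{\varepsilon u^2}\Bigl(\frac{u^2}2-\int_0^uX(\sigma_j(y))\,dy\Bigr).
\end{equation}

\emph{Step 4: the area inequality.} Let $x,y\in(0,u]$. If $\sigma_j(y)\ge\sigma(x)$, then $X(\sigma_j(y))\ge x$. Otherwise, $Y_j(\sigma(x))\ge y$. In either case,
\[
1\le\one\{x\le X(\sigma_j(y))\}+\one\{y\le Y_j(\sigma(x))\}.
\]
Integrating over the square $(0,u]^2$ gives
\begin{equation}\label{eq:area}
u^2\le\int_0^uX(\sigma_j(y))\,dy+\int_0^uY_j(\sigma(x))\,dx.
\end{equation}
The point $\sigma(x)$ does not depend on $j$, so the second inequality in \eqref{eq:two} applies:
\[
\frac1N\sum_j\int_0^uY_j(\sigma(x))\,dx\le\int_0^u\Bigl(x-\frac\kappa N\Bigl(x-\frac u2\Bigr)\Bigr)dx=\frac{u^2}2.
\]
Together with \eqref{eq:area}, this shows that $N^{-1}\sum_j\int_0^uX(\sigma_j(y))\,dy\ge u^2/2$. Averaging \eqref{eq:qj} over $j$ now gives $N^{-1}\sum_jq_j\le\beta$.
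\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-oracle}
Let $w:=\Wd(\widehat C_{k,\alpha})$. It suffices to show that $\Phi(w)\ge u$. Indeed, the algorithm then passes step 1, and $\Wd(\CG)\le\tau\le w$.

The set $S_k(w)$ contains $\widehat C_{k,\alpha}$, so it omits at most $Na-1$ of the $N-1$ calibration points. An omitted point contributes the factor $1-\gamma(1-\beta)<1$ to $E_{k,\gamma}(w)$, and any other point contributes $1+\gamma\beta$. Hence
\begin{equation}\label{eq:G}
M_\gamma(w)\ge\pi_ke^{G(\gamma)},\qquad G(\gamma):=Na\log\bigl(1-\gamma(1-\beta)\bigr)+N(1-a)\log(1+\gamma\beta).
\end{equation}

\emph{Tuning \ref{T1}.} Here $1-\varepsilon(1-\beta)=\theta/\beta$ and $1+\varepsilon\beta=(1-\theta)/(1-\beta)$. Thus
\[
G(\varepsilon)=N\kl(\theta,\beta)+N(\theta-a)(\logit\beta-\logit\theta).
\]
By \eqref{eq:G} and \eqref{eq:cond1}, $\Phi(w)=M_\varepsilon(w)\ge2e^{N\kl(\theta,\beta)}=u$.

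\emph{Tuning \ref{T2}.} Write $\Lambda=\Lambda_k$, and set
\[
L:=N\kl(a,\beta),\qquad R:=\frac{1-a}{1-\beta}>1,\qquad\gamma_*:=\frac{\beta-a}{\beta(1-\beta)},\qquad z:=\frac{\gamma_*}\varepsilon.
\]
We first show that
\begin{equation}\label{eq:z}
1\le z\le4R\sqrt L.
\end{equation}
By Proposition~\ref{prop:kl}(a), $L\le N\beta(1-\beta)\gamma_*^2\le z^2$, and $L\ge1$ by \eqref{eq:cond2}. So $z\ge1$. By Proposition~\ref{prop:kl}(b),
\[
N\beta(1-\beta)\gamma_*^2\le2RL,\qquad\text{and hence}\qquad\gamma_*^2\le\frac{2R^2L}{N\beta(1-a)}\le4R^2L,
\]
where we used $N\beta(1-a)\ge Na(1-a)\ge1/2$. Since $z^2=\max\{4\gamma_*^2,N\beta(1-\beta)\gamma_*^2\}$, inequality \eqref{eq:z} follows.

The function $G$ is concave, with $G(0)=0$ and $G(\gamma_*)=L$. For $r\in[1/z,1]$, we have $\varepsilon/r\le\gamma_*$, and so $G(\varepsilon/r)\ge L/(rz)$. By \eqref{eq:G},
\[
M_{\varepsilon/r}(w)^r\ge e^{L/z-r\Lambda},\qquad r\in[1/z,1].
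\]
Also, $1/z>\varepsilon(1-\beta)$ because $a>0$. Adding the mass at $1$ to the integral over $[1/z,1)$, and using $\Lambda\ge1$, we find
\[
\Phi(w)\ge e^{L/z}\Bigl(e^{-\Lambda}+\frac{e^{-\Lambda/z}-e^{-\Lambda}}\Lambda\Bigr)\ge\frac{e^{(L-\Lambda)/z}}{\Lambda}.
\]
Finally, $L-\Lambda\ge\sqrt L(\sqrt L-\sqrt\Lambda)\ge4R\sqrt L\log(28\Lambda)\ge z\log(28\Lambda)$, by \eqref{eq:cond2} and \eqref{eq:z}. Hence $\Phi(w)\ge28=u$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
If the right hand side of a bound is at least one, EFCP satisfies both that bound and \eqref{eq:width}. Assume from now on that it is less than one. With $\pi_k=1/K$, conditions \eqref{eq:cond1} and \eqref{eq:cond2} do not depend on $k$, and $\Lambda_k=\Lambda:=\log K$. By Theorems~\ref{thm:validity} and~\ref{thm:oracle}, it suffices to find $\beta\in(a,1)$ that satisfies one of these conditions and does not exceed the claimed bound.

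\paragraph{Proof of \eqref{eq:uniform}.} Let $\rho=\rho_K>0$ solve
\begin{equation}\label{eq:rho}
\frac{\sqrt{1+\rho}-1}{2+1/\rho}=\frac{4\log(28\Lambda)}{\sqrt\Lambda},
\end{equation}
and set $\eta_K:=2\rho_K$. The left side increases continuously from $0$ to $\infty$, so $\rho_K$ is well defined and tends to zero as $K\to\infty$. Take $\beta:=a+(1+\rho)\Delta_K$. Since $a+(1+2\rho)\Delta_K<1$, we have $1-\beta>\rho\Delta_K$. Therefore
\[
\frac{1-a}{1-\beta}=1+\frac{(1+\rho)\Delta_K}{1-\beta}\le2+\frac1\rho.
\]
The function $\kl(a,\cdot)$ is convex and vanishes at $a$, so $N\kl(a,\beta)\ge(1+\rho)\Lambda$. These two inequalities and \eqref{eq:rho} give \eqref{eq:cond2}.

\paragraph{Proof of \eqref{eq:sharp}.} Take $\beta:=a+\Delta(L_K)$. By Proposition~\ref{prop:kl}(c), this does not exceed the claimed bound. As that bound is less than one, $L_K/N<(1-a)/8$. Proposition~\ref{prop:kl}(b) then gives
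\[
(\beta-a)^2\le2(1-a)L_K/N<(1-a)^2/4.
\]
Hence $(1-a)/(1-\beta)<2$, and \eqref{eq:cond2} follows from the definition of $L_K$.

\paragraph{Proof of \eqref{eq:simple}.} Put $v:=a(1-a)$, $l:=\log(2K)/N$ and $d:=2\sqrt{vl}+3l$. Take $\beta:=a+d$ and $\theta:=a+d/2$. The midpoint $x_0=a+3d/4$ of $[\theta,\beta]$ satisfies $x_0(1-x_0)\le v+3d/4$. Since $1/(x(1-x))$ is convex,
\[
(\theta-a)(\logit\beta-\logit\theta)=\frac d2\int_\theta^\beta\frac{dx}{x(1-x)}\ge\frac{d^2}{4x_0(1-x_0)}\ge\frac{d^2}{4v+3d}.
\]
The last expression is at least $l$, because $d(d-3l)=2d\sqrt{vl}\ge4vl$. This is \eqref{eq:cond1}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
The test point is uniform and independent of $\widehat C$, so $\PP(Z_{n+1}\in\widehat C)=\E\,\Wd(\widehat C)$. Moreover, $\Wd(\widehat C_{k,\alpha})=T_{\alpha,k}$ is a uniform order statistic. The variables $B_k:=1-T_{\alpha,k}$ are therefore i.i.d.\ $\mathrm{Beta}(Na,N(1-a))$, with mean $a$, and
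\[
\PP(Z_{n+1}\notin\widehat C)\ge\E\max_kB_k.
\]
Let $\Lambda:=\log K\ge1$ and $s:=\Lambda-2\log\Lambda\in(0,\Lambda]$. Let $H$ be the event that $\max_{k\ge2}B_k\ge a+\Delta(s)$. By Proposition~\ref{prop:beta},
\[
(K-1)\,\PP\bigl(B_2\ge a+\Delta(s)\bigr)\ge\frac K2\cdot\frac{\Lambda^2/K}{42\Lambda}=\frac\Lambda{84},
\]
so $\PP(H)\ge1-K^{-1/84}$. On $H$, bound the maximum below by $a+\Delta(s)$. Off $H$, bound it below by $B_1$, which is independent of $H$. This gives
\[
\E\max_kB_k\ge a+\Delta(s)\,\PP(H).
\]
Since $\Delta(\cdot)$ is concave and $\Delta(0)=0$, we have $\Delta(s)\ge(s/\Lambda)\Delta_K$, and the theorem follows.\qed

\section{Proof of Proposition~\ref{prop:efcp}}\label{sec:proof-efcp}
Write $A:=Na$, an integer in $[n]$.

\paragraph{Proof of (a).} Let $\mu_k$ be the miscoverage of $\widehat C_{k,\alpha}$ given the calibration data. Represent the scores of model $k$ as $F^{-1}(U_i)$, where $F$ is their distribution function and the $U_i$ are i.i.d.\ uniform. Since $F(F^{-1}(x))\ge x$, the variable $\mu_k$ is stochastically dominated by $B\sim\mathrm{Beta}(A,N-A)$. For $\xi\in(0,1)$, the function $g(x)=(1-\xi x)^{-N}$ is increasing and convex on $[0,1]$. With $(x)_i$ the rising factorial, $\E B^i=(A)_i/(N)_i$, and so
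\[
\E g(B)=\sum_{i\ge0}\frac{(N)_i\,\xi^i}{i!}\cdot\frac{(A)_i}{(N)_i}=(1-\xi)^{-A}.
\]
The miscoverage of EFCP is at most $\mu:=\E\max_k\mu_k<1$. By Jensen's inequality, $g(\mu)\le\sum_k\E g(\mu_k)\le K(1-\xi)^{-A}$. If $\mu>a$, take $\xi=(\mu-a)/(\mu(1-a))$. The inequality then reads $N\kl(a,\mu)\le\log K$, that is, $\mu\le a+\Delta_K$.

\paragraph{Proof of (b).} The union bound shows that the miscoverage is at most $\min\{1,Ka\}$. For equality, let $(Z_1,\ldots,Z_N)$ be a uniform random permutation of $\mathcal Z=[N]$, and let the width be cardinality. Choose sets $J_1,\ldots,J_K\subset[N]$ of size $A$ whose union has size $\min\{N,KA\}$, and put $t_k=\one_{J_k}$. If $Z_N\in J_k$, then $N-A$ calibration scores of model $k$ vanish, so $\widehat C_{k,\alpha}=[N]\setminus J_k$. Otherwise only $N-A-1$ vanish, and $\widehat C_{k,\alpha}=[N]$. Whenever $Z_N\in\bigcup_kJ_k$, every narrowest set therefore misses $Z_N$.

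\paragraph{Proof of (c).} Let $\mathcal Z=\{0,1,2\}$, $\Wd(C)=|C\cap\{1,2\}|$, and $t_k(z)=\one\{z=k\}$ for $k=1,2$. For $0\le i\le2A-1$, let $\mathcal D_i$ be the calibration sample with $i$ ones, $2A-1-i$ twos and $N-2A$ zeros. One of the symbols $1,2$ occurs at most $A-1$ times in $\mathcal D_i$, so the right side of \eqref{eq:width} equals $1$. The output of the rule on $\mathcal D_i$ must then omit some symbol $f(i)\in\{1,2\}$.

Let $i_*$ be the smallest $i$ with $f(i)=2$, or $i_*=2A$ if there is none. Take a uniform random permutation of $i_*$ ones, $2A-i_*$ twos and $N-2A$ zeros. If the test point is $1$, the calibration sample is $\mathcal D_{i_*-1}$, and $f(i_*-1)=1$. If it is $2$, the calibration sample is $\mathcal D_{i_*}$, and $f(i_*)=2$. The test point is missed in both cases, which together have probability $2A/N=2a$.\qed

\section{Some Useful Propositions}\label{sec:useful}
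\begin{prop}\label{prop:kl}
Let $p,q\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item $\kl(p,q)\le(q-p)^2/(q(1-q))$.
\item If $q\ge p$, then $\kl(p,q)\ge(q-p)^2/(2q(1-p))$.
\item The function $\Delta(\cdot)$ is increasing and concave, and $\Delta(s)\le\sqrt{2a(1-a)s/N}+2s/N$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (a) follows from $\log x\le x-1$. For (b), write $\kl(p,q)=\int_p^q\frac{x-p}{x(1-x)}\,dx$ and use $x(1-x)\le q(1-p)$. For (c), note that $\Delta(\cdot)$ is the inverse of an increasing convex function. By (b), $d=\Delta(s)$ satisfies
\[
d^2\le2(a+d)(1-a)s/N\le2a(1-a)s/N+2ds/N,
\]
and solving this quadratic inequality gives the bound.
\end{proof}

\begin{prop}\label{prop:beta}
If $B\sim\mathrm{Beta}(Na,N(1-a))$ with $Na\in[n]$, then for every $s\ge0$,
\[
\PP\bigl(B\ge a+\Delta(s)\bigr)\ge\frac{e^{-s}}{21(s+1)}.
\]
\end{prop}
\begin{proof}
Let $A:=Na$ and $V:=Na(1-a)\ge1/2$. The density of $B$ is
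\[
\frac{Ce^{-N\kl(a,x)}}{x(1-x)},\qquad C:=\frac{a^A(1-a)^{N-A}\,\Gamma(N)}{\Gamma(A)\,\Gamma(N-A)}.
\]
Stirling's formula states that $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\vartheta(x)}$ with $0<\vartheta(x)<1/(12x)$. It gives $C\ge e^{-1/6}\sqrt{V/(2\pi)}\ge\sqrt V/3$. Substituting $y=N\kl(a,x)$ for $x>a$, we obtain
\[
\PP\bigl(B\ge a+\Delta(s)\bigr)=\int_s^\infty\frac{Ce^{-y}}{N\Delta(y)}\,dy.
\]
For $y\le s+1$, Proposition~\ref{prop:kl}(c) gives $N\Delta(y)\le\sqrt{2Vy}+2y\le3\sqrt{2V}\,(s+1)$. The integral over $[s,s+1]$ is therefore at least
\[
\frac{(1-e^{-1})\,e^{-s}}{9\sqrt2\,(s+1)}\ge\frac{e^{-s}}{21(s+1)}.\qedhere
\]
\end{proof}

\end{document}
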